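# A short proof of strong duality for Tikhonov regularization on moment constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex duality; Moment constraints; Tikhonov regularization; Aggregate data problems

**Abstract.** A probability density can be estimated from finitely many square-integrable quantities of interest by minimizing its squared $L^2$-norm plus a convex loss on their expected values. Villalón, Yang and Sing Long showed that this problem has a finite-dimensional dual with the same value, and that any dual solution gives the optimal density in closed form. Their proof rests on the Fenchel–Rockafellar theorem and on subdifferential calculus. We give a short, self-contained proof that uses neither. After a slack function is added to the dual, the primal objective becomes the supremum of the dual objective plus a square. One inequality, obtained from the parallelogram law, then yields the equality of the values and, when they are finite, the optimal density. The proof covers every proper, lower semicontinuous convex loss and every non-empty closed convex constraint on the expected values, with no constraint qualification. Dual solutions can fail to exist, and we prove that they do exist under the qualification on which the original proof relies.

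## 1. Introduction

Many experiments observe a population of dynamical systems rather than a single one. The unknown is then the distribution of the parameters across the population, and the data are estimates of the expected values of a few *quantities of interest* (QoIs) [1]. These data do not determine the distribution, and Meyers et al. [2] proposed selecting a density by Tikhonov regularization. Villalón, Yang and Sing Long [3] showed that this density can be found without discretizing it. Their main result [3, Theorem 1] identifies a finite-dimensional dual problem and asserts that there is no duality gap. Given optimal dual variables, it expresses the optimal density as the positive part of an affine function of the QoIs.

Formulas of this kind are classical in constrained approximation; see Micchelli et al. [4] and Borwein and Lewis [5]. Combettes et al. [6, Propositions 3.3 and 3.4] give a general version in Hilbert space under a constraint qualification. The proof in [3] follows the usual plan. It checks a qualification, invokes the Fenchel–Rockafellar theorem [7, Fact 15.25 and Theorem 15.23], and extracts the density from primal–dual optimality conditions [7, Theorem 19.1]. The shortest earlier route that we know applies the Fenchel–Rockafellar theorem to the dual problem instead, where the qualification is automatic. Pouchol et al. [8, Proposition 2.1] do this for least-norm problems on cones. Both routes leave the main step to a general duality theorem.

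The closest work in method is that of Csiszár and Matúš [9, Section 9]. For general integral functionals under equality constraints, they construct a *generalized dual solution*. This is a common limit of the functions attached to dual maximizing sequences, and it can exist when the dual has no maximizer. We show that, for the problem in [3], constructing this limit takes a few lines and proves the duality theorem itself.

### 1.1. Contributions

The dual objective has the form $c(z)-\frac12\|(g_z)_+\|^2$, where $c$ is concave and the function $g_z$ depends linearly on $z$. Among all functions $h\ge g_z$, the positive part $(g_z)_+$ has the least norm. Set $\Phi(z,h)=c(z)-\frac12\|h\|^2$. We will see that the dual value $d^\star$ and the primal objective $P$ at any $\rho\ge0$ are

$$
d^\star=\sup_{z,\ h\ge g_z}\Phi(z,h),\qquad P(\rho)=\sup_{z,\ h\ge g_z}\Big(\Phi(z,h)+\tfrac12\|h-\rho\|^2\Big).
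$$

Weak duality now says that a square is non-negative. For strong duality, we show that the functions $h$ along a maximizing sequence for $\Phi$ converge, and that their limit $\rho^\star$ satisfies $P(\rho^\star)\le d^\star$.

This leads to the following contributions.

(i) **A single argument.** The equality of the values, the existence and uniqueness of the optimal density when the value is finite, and its expression in terms of a dual solution are proved together. No duality or minimax theorem, weak topology, derivative or subdifferential is used.

(ii) **General constraints.** The argument covers every non-empty closed convex constraint set. The qualification used in [3] can fail for such sets, so this also fills a gap in the original proof.

(iii) **Dual attainment.** A short compactness argument gives a dual solution whenever that qualification holds. An example shows that feasibility alone is not enough.

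The ingredients have earlier sources. The convergence argument is the one Riesz [10] used for nearest points in Hilbert space. Taking limits along dual maximizing sequences is the idea of [9]. The least-norm description of the positive part is a case of Moreau's decomposition, and is used in [8, Remark 1.1]. Error bounds of the type (5) below appear in [9] and in Beck and Teboulle [11]. Our contribution is to combine these, through the two identities above, into a direct proof of the theorem.

### 1.2. Organization

Section 2 fixes the problem and the assumptions. Section 3 derives the dual and states the results, and Section 4 compares the proof with earlier ones. Section 5 concludes. The proofs are in the appendices, with the main one in Appendix B.1.

## 2. Density estimation by Tikhonov regularization

### 2.1. The model

We make the following assumptions throughout.

- $\mu$ is a finite, non-zero positive measure on a measurable space $\Omega$.
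- The QoIs are the components of a map $U:\Omega\to\mathbb R^q$, and they belong to $L^2=L^2(\mu)$.
- $A$ is an $m\times q$ matrix, $C\subset\mathbb R^q$ is non-empty, closed and convex, and $\lambda>0$.
- For the observed data $y$, the loss $L(\cdot,y):\mathbb R^m\to(-\infty,+\infty]$ is convex, lower semicontinuous and proper, that is, not identically $+\infty$.

These assumptions include the setting of [3], since a real-valued convex function on $\mathbb R^m$ is continuous.

We write $\|\cdot\|$ for the norm of $L^2$, and $\langle\cdot,\cdot\rangle$ for both the $L^2$ and the Euclidean inner products. Relations between functions hold $\mu$-almost everywhere, and $L^2_+$ is the closed cone of non-negative functions. Put

$$
\ell(v)=\frac1\lambda L(v,y),\qquad \mathcal U\rho=\int_\Omega\rho\,U\,d\mu,\qquad X=L^2_+\times C\times\{v:\ell(v)<\infty\}.
$$

For $x=(\rho,\bar u,v)\in X$ define the objective and the residual

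$$
J(x)=\tfrac12\|\rho\|^2+\ell(v),\qquad r(x)=\Big(1-\int_\Omega\rho\,d\mu,\ \ \bar u-\mathcal U\rho,\ \ v-A\bar u\Big).
$$

The *primal problem* [3, (13) and (15)] is

$$
\underset{x\in X}{\text{minimize}}\quad J(x)\qquad\text{subject to}\quad r(x)=0. \tag{1}
$$

We denote its value by $p^\star$, with $p^\star=+\infty$ if it is infeasible.

### 2.2. Convex conjugates

The conjugate of a function $\varphi$ on $\mathbb R^n$ is the convex function $\varphi^*(\zeta)=\sup_w(\langle\zeta,w\rangle-\varphi(w))$. In particular, $\ell^*(\zeta)=\lambda^{-1}L^*(\lambda\zeta,y)$. The indicator $\mathbb I_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

We need one textbook fact [12, Theorem 12.2], which we apply only to the given functions $\ell$ and $\mathbb I_C$. Appendix A recalls its standard proof.

**Lemma 1.** *If $\varphi:\mathbb R^n\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, then $\varphi(w)=\sup_\zeta(\langle\zeta,w\rangle-\varphi^*(\zeta))$ for every $w$.*

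## 3. Analysis of the variational problem

### 3.1. The dual problem

For $z=(\eta,\omega,\xi)\in\mathbb R\times\mathbb R^q\times\mathbb R^m$, the dual objective of (1) is

$$
D(z)=\inf_{x\in X}\big(J(x)+\langle z,r(x)\rangle\big). \tag{2}
$$

This is the objective in [3, (17)] with the conjugates written out. We let $d^\star=\sup_zD(z)$, and we define

$$
g_z=\eta+\langle\omega,U\rangle\in L^2,\qquad c(z)=\eta-\ell^*(-\xi)-\mathbb I_C^*(A^t\xi-\omega).
$$

The function $c$ is concave, with values in $[-\infty,+\infty)$. The expression minimized in (2) equals

$$
\eta+\Big(\tfrac12\|\rho\|^2-\langle g_z,\rho\rangle\Big)-\langle A^t\xi-\omega,\bar u\rangle+\big(\ell(v)+\langle\xi,v\rangle\big).
$$

The term in $\rho\ge0$ is minimized pointwise by $\rho=(g_z)_+$. The infima over $\bar u$ and $v$ are given by the definition of the conjugate. Hence

$$
D(z)=c(z)-\tfrac12\|(g_z)_+\|^2. \tag{3}
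$$

In full, the *dual problem* is the finite-dimensional problem

$$
\underset{\eta,\omega,\xi}{\text{maximize}}\quad-\frac12\int_\Omega(\eta+\langle\omega,U\rangle)_+^2\,d\mu+\eta-\frac1\lambda L^*(-\lambda\xi,y)-\mathbb I_C^*(A^t\xi-\omega), \tag{4}
$$

as in [3]. The main result is proved in Appendix B.1.

**Theorem 1.** *Under the assumptions of Section 2.1, the following hold.*

*(a) Problems (1) and (4) have the same value: $p^\star=d^\star\in(-\infty,+\infty]$.*

*(b) If this value is finite, then (1) has a unique solution $(\rho^\star,\bar u^\star,v^\star)$, and for every $z$*

$$
\tfrac12\|\rho^\star-(g_z)_+\|^2\le d^\star-D(z). \tag{5}
$$

*(c) If $(\eta^\star,\omega^\star,\xi^\star)$ solves (4), then the value is finite and*

$$
\rho^\star=(\eta^\star+\langle\omega^\star,U\rangle)_+,\qquad \bar u^\star=\int_\Omega(\eta^\star+\langle\omega^\star,U\rangle)_+\,U\,d\mu,\qquad v^\star=A\bar u^\star.
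$$

Parts (a) and (c), together with the expression (4), are Theorem 1 of [3]. Part (b) comes from the same argument. It shows that, for a feasible problem, $(g_z)_+$ converges in $L^2$ to the optimal density along every dual maximizing sequence.

### 3.2. Existence of optimal dual variables

Theorem 1, like the statement in [3], gives the closed form once a dual solution is available. The proof in [3] also produces a dual solution, by way of a qualification that in our notation reads

$$
0\in\operatorname{relint}\,r(X). \tag{6}
$$

That is, $r(X)$ contains a neighborhood of the origin in its linear span. Appendix B.2 recovers this conclusion by the standard coercivity argument.

**Proposition 1.** *Under the assumptions of Section 2.1, if (6) holds then (4) has a solution.*

### 3.3. Special problem instances

#### 3.3.1. Constraints with an interior point

Suppose that $L(\cdot,y)$ is real-valued and that some probability density $\rho_0\in L^2$ has $\mathcal U\rho_0\in\operatorname{int}C$. When $C=\mathbb R^q$, the constant density has this property. For small $(s,w,w')$, the choices

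$$
\rho=(1-s)\rho_0,\qquad\bar u=\mathcal U\rho+w,\qquad v=A\bar u+w'
$$

give a point of $X$ with residual $(s,w,w')$. Thus (6) holds, and the optimal density has the closed form in Theorem 1(c).

#### 3.3.2. A feasible problem without a dual solution

In [3, Appendix B.2], condition (6) is asserted for every $C$. However, the vector $\bar u$ chosen there need not belong to $C$, and the condition can fail.

Let $\mu$ be the Lebesgue measure on $\Omega=[-1,1]$, and take

$$
q=m=1,\qquad U(s)=s_+,\qquad A=1,\qquad C=\{0\},\qquad \ell(v)=v^2/2.
$$

A density is feasible exactly when it vanishes on $(0,1]$. By the Cauchy–Schwarz inequality, $\rho^\star$ equals $1$ on $[-1,0]$ and $0$ elsewhere, so $p^\star=1/2$. Every $(g_z)_+$ is continuous, and no continuous function agrees with $\rho^\star$ almost everywhere. By Theorem 1(c), the dual has no solution. The existence of optimal dual variables therefore cannot be added to Theorem 1 without a further hypothesis.

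The values still agree. For $z_n=(1,-n,0)$ with $n\ge1$ we find

$$
D(z_n)=\frac12-\frac1{6n},\qquad \tfrac12\|\rho^\star-(g_{z_n})_+\|^2=\frac1{6n}.
$$

In particular, (5) can hold with equality.

## 4. Discussion

The proof in [3] treats three matters with three separate results. An existence theorem gives the primal solution. The Fenchel–Rockafellar theorem, after a qualification is checked, gives the equality of the values. Optimality conditions, with the normal cone of $L^2_+$, give the density. Applying the duality theorem from the dual side, as in [8], merges the first two steps, but it still uses that theorem and then passes to optimality conditions. In Appendix B.1, all three conclusions come from the identities (B.2) and the inequality (B.4). The only infinite-dimensional theorem used is the completeness of $L^2$.

The difficulty has not been moved into Lemma 1. One can prove duality by applying that lemma to the optimal value of (1), viewed as a function of the right-hand side of the constraint. The work then lies in showing that this function is lower semicontinuous, usually by a qualification or by weak compactness. We never form that function. Lemma 1 only serves to write the loss and the set $C$ in terms of the conjugates that appear in (4).

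The example in Section 3.3.2 also explains why no qualification is needed. The dual variables may diverge, but the proof takes limits only of the functions $(g_z)_+$, and these converge.

## 5. Conclusion

The duality theorem of Villalón, Yang and Sing Long follows from the nearest-point argument in $L^2$, applied once to the dual problem with a slack function. Under the assumptions of Section 2.1 the primal and dual values agree, and when they are finite every dual maximizing sequence determines the optimal density. A constraint qualification is used only to ensure that the dual supremum is attained.

## Appendix A. Proof of the statement in Section 2

### A.1. Proof of Lemma 1

Any affine minorant of $\varphi$ with slope $\zeta$ lies below $\langle\zeta,\cdot\rangle-\varphi^*(\zeta)$, which lies below $\varphi$. Given $w_0$ and a real $\alpha<\varphi(w_0)$, it therefore suffices to find an affine minorant whose value at $w_0$ is at least $\alpha$.

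The epigraph of $\varphi$ is non-empty, closed and convex. Let $(w_0-a,\alpha+b)$ be its nearest point to $(w_0,\alpha)$, and put $\varepsilon=|a|^2+b^2>0$. The obtuse-angle property of the nearest point reads

$$
\langle a,w-w_0\rangle+\varepsilon\le b(\beta-\alpha)\qquad\text{whenever }\varphi(w)\le\beta<\infty.
$$

Letting $\beta\to\infty$ gives $b\ge0$. If $b>0$, then $\alpha+\langle a,\cdot-w_0\rangle/b$ is the required minorant. Taking $w=w_0$ shows that $b>0$ whenever $\varphi(w_0)$ is finite, so $\varphi$ has at least one affine minorant $\psi$. If $b=0$, use $\psi+N(\langle a,\cdot-w_0\rangle+\varepsilon)$ with $N$ large. ∎

## Appendix B. Proofs of the statements in Section 3

### B.1. Proof of Theorem 1

**Step 1: two identities.** Eliminating $\bar u$ and $v$ turns (1) into the minimization over $\rho\in L^2_+$ of

$$
P(\rho)=\tfrac12\|\rho\|^2+\mathbb I_{\{1\}}\Big(\int_\Omega\rho\,d\mu\Big)+\mathbb I_C(\mathcal U\rho)+\ell(A\,\mathcal U\rho).
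$$

With the substitution $\zeta=A^t\xi-\omega$ we have

$$
c(z)-\langle g_z,\rho\rangle=\eta\Big(1-\int_\Omega\rho\,d\mu\Big)+\big(\langle\zeta,\mathcal U\rho\rangle-\mathbb I_C^*(\zeta)\big)+\big(\langle-\xi,A\,\mathcal U\rho\rangle-\ell^*(-\xi)\big).
$$

The variables $\eta,\zeta,\xi$ range independently, so Lemma 1 gives

$$
P(\rho)=\tfrac12\|\rho\|^2+\sup_z\big(c(z)-\langle g_z,\rho\rangle\big). \tag{B.1}
$$

Since $P>-\infty$, the function $c$ is finite somewhere. Hence $d^\star>-\infty$, and the convex set

$$
S=\{(z,h):\ c(z)>-\infty,\ h\in L^2,\ h\ge g_z\}
$$

is non-empty. On $S$ define $\Phi(z,h)=c(z)-\frac12\|h\|^2$, so that

$$
\Phi(z,h)+\tfrac12\|h-\rho\|^2=\tfrac12\|\rho\|^2+c(z)-\langle h,\rho\rangle.
$$

Over $h\ge g_z$, the norm $\|h\|$ is least at $h=(g_z)_+$. For $\rho\ge0$, the product $\langle h,\rho\rangle$ is least at $h=g_z$. Thus (3) and (B.1) give

$$
d^\star=\sup_S\Phi,\qquad P(\rho)=\sup_{(z,h)\in S}\Big(\Phi(z,h)+\tfrac12\|h-\rho\|^2\Big). \tag{B.2}
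$$

Choosing $h=(g_z)_+$ in the second identity yields, for all $\rho\in L^2_+$ and all $z$,

$$
P(\rho)\ge D(z)+\tfrac12\|\rho-(g_z)_+\|^2, \tag{B.3}
$$

the case $c(z)=-\infty$ being trivial. So $p^\star\ge d^\star$, which proves (a) when $d^\star=+\infty$.

**Step 2: one limit.** Suppose that $d^\star$ is finite. For $k\ge2$, choose $z_k$ with $D(z_k)\ge d^\star-k^{-2}$. Put $h_k=(g_{z_k})_+$, so that $\Phi(z_k,h_k)=D(z_k)$.

Let $(z,h)\in S$ and $t=1/k$. The concavity of $c$ and the parallelogram law, in the form

$$
\|(1-t)h_k+th\|^2=(1-t)\|h_k\|^2+t\|h\|^2-t(1-t)\|h-h_k\|^2,
$$

give

$$
d^\star\ge\Phi\big((1-t)(z_k,h_k)+t(z,h)\big)\ge(1-t)(d^\star-t^2)+t\,\Phi(z,h)+\tfrac12t(1-t)\|h-h_k\|^2.
$$

Subtract $(1-t)d^\star$ and divide by $t$ to obtain

$$
\Phi(z,h)+\frac12\Big(1-\frac1k\Big)\|h-h_k\|^2\le d^\star+\frac1k\qquad\text{for all }(z,h)\in S. \tag{B.4}
$$

Taking $(z,h)=(z_j,h_j)$ shows that $\frac14\|h_j-h_k\|^2\le k^{-1}+j^{-2}$. Hence $(h_k)$ is Cauchy, and it converges to some $\rho^\star\in L^2_+$.

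Now fix $(z,h)\in S$ and let $k\to\infty$ in (B.4). This gives $\Phi(z,h)+\frac12\|h-\rho^\star\|^2\le d^\star$, so $P(\rho^\star)\le d^\star$ by (B.2). Therefore $p^\star=d^\star$ and $\rho^\star$ is optimal, which completes (a).

By (B.3), every minimizer of $P$ satisfies (5). Taking $z=z_k$ there shows that every minimizer equals $\lim h_k$. The constraints force $\bar u^\star=\mathcal U\rho^\star$ and $v^\star=A\bar u^\star$, which proves (b).

Finally, if $z^\star$ solves (4), then $d^\star=D(z^\star)$ is finite and (5) gives $\rho^\star=(g_{z^\star})_+$. This proves (c). ∎

### B.2. Proof of Proposition 1

Let $E$ be the linear span of $r(X)$. It is non-zero, since $\rho=0$ gives a residual with first entry $1$. By (2), $D$ is an infimum of affine functions, hence upper semicontinuous, and $D(z)$ depends only on the orthogonal projection of $z$ onto $E$.

Let $e_1,\dots,e_n$ be an orthonormal basis of $E$. By (6), there are $\delta>0$ and $x_i^\pm\in X$ with $r(x_i^\pm)=\pm\delta e_i$. Using these $2n$ points in (2) gives

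$$
D(z)\le\max_{i,\pm}J(x_i^\pm)-\delta\max_i|\langle z,e_i\rangle|.
$$

The superlevel sets of $D$ in $E$ are therefore compact. Since $d^\star>-\infty$, one of them is non-empty, and $D$ attains its supremum. ∎

## References

[1] H.T. Banks, S. Hu, W.C. Thompson, *Modeling and Inverse Problems in the Presence of Uncertainty*, CRC Press, Boca Raton, 2014.

[2] J. Meyers, J. Rogers, A. Gerlach, Koopman operator method for solution of generalized aggregate data inverse problems, J. Comput. Phys. 428 (2021) 110082.

[3] E. Villalón, Q. Yang, C.A. Sing Long, Tikhonov regularization as a nonparametric method for uncertainty quantification in aggregate data problems, J. Comput. Phys. 513 (2024) 113141.

[4] C.A. Micchelli, P.W. Smith, J. Swetits, J.D. Ward, Constrained $L_p$ approximation, Constr. Approx. 1 (1985) 93–102.

[5] J.M. Borwein, A.S. Lewis, Partially finite convex programming, Part II: Explicit lattice models, Math. Program. 57 (1992) 49–83.

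[6] P.L. Combettes, Đinh Dũng, B.C. Vũ, Dualization of signal recovery problems, Set-Valued Var. Anal. 18 (2010) 373–404, arXiv:0907.0436.

[7] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[8] C. Pouchol, E. Trélat, C. Zhang, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality, arXiv:2603.11859, 2026.

[9] I. Csiszár, F. Matúš, Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities, Kybernetika 48 (2012) 637–689, arXiv:1202.0666.

[10] F. Riesz, Zur Theorie des Hilbertschen Raumes, Acta Sci. Math. (Szeged) 7 (1934) 34–38.

[11] A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014) 1–6.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
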